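# The limits of approximation for project scheduling with a fixed number of partially renewable resources

Claude

*Autonomous unpublished manuscript*

**Abstract** Finding a feasible schedule for a project with partially renewable resources is NP-hard, so a polynomial-time procedure has to be allowed to exceed capacities. For every fixed number $m$ of resources, we determine exactly which overruns can be guaranteed. A guarantee may be any closed and downward closed set of relative consumption vectors that does not depend on the instance. We show that one algorithm, which handles general temporal constraints and returns at most $m$ schedules, attains every guarantee that any polynomial-time algorithm attains, unless $\mathrm P=\mathrm{NP}$. In particular, overrun factors $\alpha_1,\dots,\alpha_m$ are attainable exactly if $\sum_k 1/\alpha_k\le 1$. The hardness result already holds for precedence constraints, unit durations, and one set of periods shared by all resources. It rests on the recent NP-hardness of uniform sparsest cut with balanced yes-instances. Independently of that result, we prove that enumeration schemes which restrict start times and prune by linear programming need exponentially many nodes for every remaining guarantee. Our reduction also shows that the classical factor $m$ for the min-max $s$-$t$ cut problem with $m$ scenarios is optimal, unless $\mathrm P=\mathrm{NP}$.

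**Keywords** Project scheduling · Partially renewable resources · Minimum and maximum time lags · Hardness of approximation · Branch and bound

## 1 Introduction

A partially renewable resource limits the total consumption over an arbitrary set of periods, for example the number of weekend shifts in a month. Böttcher et al. (1999) studied the project duration problem with such resources and precedence constraints (RCPSP/π), and Schirmer and Drexl (2001) showed how many practical restrictions it covers. Heuristics were developed by Alvarez-Valdes et al. (2006, 2008). Watermeyer and Zimmermann (2020) added minimum and maximum time lags (RCPSP/max-π). For this problem, Watermeyer and Zimmermann (2022) devised a branch-and-bound algorithm that partitions the start time domains of the activities. They observed that no approximation method was available and suggested building one on their enumeration scheme.

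This leads to the question of what such a method can promise. Since feasibility is NP-hard, some capacities must be allowed to give way, and there are many ways to specify this. A planner may accept an individual overrun factor for each resource, limit the total overrun, or insist that most resources stay close to their capacities.

In this paper, we classify all such guarantees for every fixed number of resources. One kind is easy to attain: a weighted average of the relative consumptions can be kept at or below one. Our main result is that *nothing else is possible* in polynomial time, unless $\mathrm P=\mathrm{NP}$. Consequently, one algorithm is optimal for all guarantees at once.

The positive part of the classification uses known ideas. Möhring et al. (2003) solved Lagrangian relaxations of project scheduling problems by minimum cuts. Guarantees of weighted-sum type appear in Burch et al. (2003) and Bazgan et al. (2022). Our contribution is the matching lower bound for every guarantee.

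The closest earlier lower bounds concern $s$-$t$ cuts with several cost functions. Papadimitriou and Yannakakis (2000) excluded a fully polynomial approximation scheme for two cost functions, and Aissi et al. (2008) established strong NP-hardness for min-max (regret) cuts with two scenarios. For an unbounded number $m$ of scenarios, Kasperski and Zieliński (2009) excluded the factor $\log^{1-\varepsilon}m$, unless NP has quasi-polynomial algorithms. Averaging the scenarios gives the factor $m$ (see Aissi et al. 2009). We show that this factor is optimal for every fixed $m$.

Our proof follows a second line of work. Svensson (2011) and Bazzi and Norouzi-Fard (2015) used expanding layered graphs to obtain conditional lower bounds for precedence-constrained machine scheduling. Manurangsi (2018) derived a related result on bicliques from the Small Set Expansion Hypothesis, which corresponds to the case of two resources and factor two. Recently, OpenAI (2026) showed that uniform sparsest cut is NP-hard to approximate within any constant. Jansen and Ohnesorge (2027) used a version of this result by Bonnet (2026) to turn the machine scheduling bound into NP-hardness. We start from the same version. The new element is a construction in which an arbitrary finite family of consumption vectors can be averaged in yes-instances, whereas a fixed point argument forces one of them to be paid in full in no-instances.

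Section 2 describes the problem and states the main result, which is illustrated in Sect. 3. The algorithm is given in Sect. 4 and the hardness proof in Sect. 5. Section 6 deals with enumeration schemes, Sect. 7 derives further consequences, and Sect. 8 concludes.

## 2 Problem description

We use the notation of Watermeyer and Zimmermann (2022). A project has activities $V=\{0,1,\dots,n+1\}$ with durations $p_i\in\mathbb Z_{\ge0}$, where $0$ and $n+1$ represent its start and end. Each arc $(i,j)\in E$ carries a time lag $\delta_{ij}\in\mathbb Z$. The time-feasible schedules form the set

$$\mathcal S_T:=\{S\in\mathbb Z^{n+2}\mid S_0=0,\ S_j-S_i\ge\delta_{ij}\text{ for all }(i,j)\in E\}.$$

As usual, the network contains a path of nonnegative length from $0$ to each activity and from each activity to $n+1$. An arc $(n+1,0)$ with lag $-\bar d$ imposes the maximum project duration $\bar d$. A precedence constraint is an arc with $\delta_{ij}=p_i$.

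Each resource $k\in\{1,\dots,m\}$ has a period set $\Pi_k\subseteq\{1,\dots,\bar d\}$, a capacity $R_k\in\mathbb Z_{>0}$, and demands $r^d_{ik}\in\mathbb Z_{\ge0}$. Its consumption is

$$r^c_k(S):=\sum_{i\in V}r^d_{ik}\,\bigl|\{S_i+1,\dots,S_i+p_i\}\cap\Pi_k\bigr|.$$

Period sets are given as lists, and numbers are encoded in binary. We call $L(S):=(r^c_k(S)/R_k)_{k=1}^m$ the *load* of $S$. Vectors are compared componentwise, and $\mathbf 1$ denotes the all-ones vector. A schedule $S\in\mathcal S_T$ is feasible if $L(S)\le\mathbf 1$. The RCPSP/max-π asks for a feasible schedule with minimum duration $S_{n+1}$.

A *guarantee* is a closed set $G\subseteq\mathbb R^m_{\ge0}$ such that $y\in G$ and $0\le y'\le y$ imply $y'\in G$. An algorithm *attains* $G$ if, for every feasible instance with $m$ resources, it returns a list of time-feasible schedules, one of which has its load in $G$ and is no longer than an optimal schedule. We allow lists so that no computability assumption on $G$ is needed. If membership in $G$ can be tested efficiently, a single schedule can be selected.

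A *weight vector* is a vector $\lambda\in\mathbb R^m_{\ge0}$ with $\sum_k\lambda_k=1$. We call $G$ *Lagrangian* if it contains

$$\Delta(\lambda):=\{y\in\mathbb R^m_{\ge0}\mid\lambda^\top y\le1\}$$

for some weight vector $\lambda$.

**Theorem 1** *Let $m\ge1$.*

*(a) There is one polynomial-time algorithm for the RCPSP/max-π that returns at most $m$ schedules and attains every Lagrangian guarantee.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm attains a guarantee that is not Lagrangian. This holds even for the RCPSP/π with unit durations and $\Pi_1=\dots=\Pi_m$.*

Part (a) is proved in Sect. 4. Part (b) is proved in Sect. 5 from the sparsest cut result quoted there as Theorem 2.

## 3 Numerical example

Consider a project with three phases and $\bar d=5$. Each phase consists of three activities of unit duration. Every activity of phase $k$ demands one unit of resource $k$, where $R_k=1$ and $\Pi_k=\{2k-1\}$. Table 1 shows three schedules in which the activities of each phase run simultaneously. Their average load is $(1,1,1)$.

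**Table 1** Three schedules and their loads

| Period of phase 1 | Period of phase 2 | Period of phase 3 | Load |
|---|---|---|---|
| 1 | 2 | 3 | $(3,0,0)$ |
| 2 | 3 | 4 | $(0,3,0)$ |
| 3 | 4 | 5 | $(0,0,3)$ |

Suppose first that the network consists of three parallel chains, each with one activity per phase. Each chain can then follow a different row of the table, which gives a feasible schedule.

Suppose instead that each phase must be completed before the next one starts. If phase 1 does not lie entirely in period 1, then phase 2 cannot use a period before 3. If phase 2 then does not lie entirely in period 3, all of phase 3 lies in period 5. Hence every schedule loads some resource with factor 3.

The schedules of Table 1 are time-feasible in both networks, but only the first network allows their average to be realized. We will show that these two situations are hard to tell apart, whatever load vectors are placed in the table.

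## 4 Approximation algorithm

The algorithm computes a probability distribution on schedules that meets all capacities in expectation. To stay polynomial for long horizons, it uses only the start times at which a consumption can change.

Fix an integer $T\le\bar d$ and set $\delta_{n+1,0}:=-T$. If the network has a cycle of positive length, we regard the program below as unsolvable. Otherwise, let $d_{ij}$ be the length of a longest path from $i$ to $j$, with $d_{ii}=0$. Let $\mathcal B$ consist of $(0,0)$, $(0,1)$, and the pairs $(i,\tau)$ and $(i,\tau-p_i)$ for all $i\in V$ and $\tau\in\bigcup_k\Pi_k$. A variable $z_{ib}\in[0,1]$ with $(i,b)\in\mathcal B$ represents the statement $S_i\ge b$. The system $\mathrm{LP}(T)$ is

$$\begin{aligned}
&z_{00}=1,\quad z_{01}=0,\\
&z_{ib}\le z_{jb'}&&\text{for all }(i,b),(j,b')\in\mathcal B\text{ with }b+d_{ij}\ge b',\\
&\sum_{i\in V}r^d_{ik}\sum_{\tau\in\Pi_k}(z_{i,\tau-p_i}-z_{i\tau})\le R_k&&\text{for }k=1,\dots,m.
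\end{aligned}$$

For a solution $z$ and a threshold $\theta\in(0,1]$, define

$$S^\theta_j:=\max\{b+d_{ij}\mid(i,b)\in\mathcal B,\ z_{ib}\ge\theta\}\qquad(j\in V).$$

**Algorithm 1**

1. Find the least $T\in\{0,\dots,\bar d\}$ for which $\mathrm{LP}(T)$ has a solution $z$. If there is none, report that the instance is infeasible.
2. Compute the distinct schedules $S^1,S^2,\dots$ among the $S^\theta$.
3. Find an optimal basic solution $\mu\ge0$ of the program that minimizes $\sum_a\mu_aL_m(S^a)$ subject to $\sum_a\mu_a=1$ and $\sum_a\mu_aL_k(S^a)\le1$ for all $k<m$.
4. Return the schedules $S^a$ with $\mu_a>0$.

**Lemma 1** *For arbitrary rational capacities $R_k\ge0$, the system $\mathrm{LP}(T)$ is solvable exactly if there is a distribution on time-feasible schedules of duration at most $T$ whose expected consumption of each resource $k$ is at most $R_k$. If $z$ is a solution and $\theta$ is uniform on $(0,1]$, then $S^\theta$ has such a distribution.*

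*Proof* Activity $i$ occupies period $\tau$ exactly if $S_i\ge\tau-p_i$ holds and $S_i\ge\tau$ does not. Given a distribution as in the statement, $z_{ib}:=\Pr[S_i\ge b]$ therefore solves $\mathrm{LP}(T)$.

Conversely, let $z$ be a solution. The maximum defining $S^\theta_j$ exists because $z_{00}=1$. Since $d_{ij'}\ge d_{ij}+\delta_{jj'}$ for every arc $(j,j')$, the vector $S^\theta$ satisfies all time lags. For $(j,b')\in\mathcal B$, we have

$$S^\theta_j\ge b'\iff z_{jb'}\ge\theta.\tag{1}$$

Indeed, if $S^\theta_j\ge b'$, then $b+d_{ij}\ge b'$ for some pair with $z_{ib}\ge\theta$, and so $z_{jb'}\ge\theta$. The other direction follows from $d_{jj}=0$. Applying (1) to $(0,0)$ and $(0,1)$ gives $S^\theta_0=0$. Thus $S^\theta$ is time-feasible with duration at most $T$. Finally, (1) gives $\Pr[S^\theta_i\ge b]=z_{ib}$, so the expected consumptions are the left-hand sides of the resource constraints. □

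*Proof of Theorem 1(a)* By Lemma 1, solvability of $\mathrm{LP}(T)$ is monotone in $T$, so step 1 can use binary search. The value found does not exceed the optimal duration. There are at most $|\mathcal B|$ distinct schedules $S^\theta$, and all steps take polynomial time.

By Lemma 1, the program in step 3 has a solution of value at most 1. It has $m$ constraints besides nonnegativity, so a basic solution has at most $m$ positive entries. Since $\sum_a\mu_aL(S^a)\le\mathbf 1$, for every weight vector $\lambda$ some returned schedule satisfies $\lambda^\top L(S^a)\le1$. □

## 5 Hardness of all other guarantees

We first show that every guarantee which is not Lagrangian has a finite obstruction resembling Table 1. An *averaging family* is a sequence $q^1,\dots,q^J\in\mathbb Q^m_{\ge0}$ with $J\ge2$ whose arithmetic mean is smaller than 1 in every component. Repetitions are allowed.

**Lemma 2** *If a guarantee $G$ is not Lagrangian, then there is an averaging family with no member in $G$.*

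*Proof* The set $U:=\mathbb R^m_{\ge0}\setminus G$ is nonempty, upward closed, and open relative to $\mathbb R^m_{\ge0}$. Suppose that $\mathbf 1\notin\operatorname{conv}U$. Then some $\lambda\ne0$ satisfies $\lambda^\top y\ge\lambda^\top\mathbf 1$ for all $y\in U$. As $U$ is upward closed, $\lambda\ge0$, and we may assume $\lambda^\top\mathbf 1=1$. Every $y\in U$ stays in $U$ when it is multiplied by a factor slightly below 1. Hence $\lambda^\top y>1$ on $U$, which means $\Delta(\lambda)\subseteq G$, a contradiction.

So $\mathbf 1$ is a convex combination of finitely many points of $U$. Multiply these points by a common factor slightly below 1. Then replace the points and the weights by sufficiently close rational ones. The points remain in $U$, and the combination remains below 1 in every component. Repeating the points in proportion to their weights gives the family. □

We say that an instance is *blocked* by an averaging family if every time-feasible schedule $S$ satisfies $L(S)\ge q^j$ for some $j$. For the remainder of the paper, we associate the following constants with a family. Choose a rational $\varepsilon\in(0,1)$ with $\frac1J\sum_jq^j\le(1-\varepsilon)\mathbf 1$, and put

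$$\eta:=\frac{\varepsilon}{2J+4},\qquad \hat q^j:=\frac{q^j}{1-2\eta},\qquad Q:=\max\bigl\{1,\max_{j,k}\hat q^j_k\bigr\}.$$

Since $(1+J\eta)(1-\varepsilon)\le1-\varepsilon+J\eta=1-\varepsilon/2-2\eta\le(1-\varepsilon/2)(1-2\eta)$, we have

$$\Bigl(\frac1J+\eta\Bigr)\sum_{j=1}^J\hat q^j\le\Bigl(1-\frac\varepsilon2\Bigr)\mathbf 1.\tag{2}$$

### 5.1 Graph partitions

Consider an undirected graph with vertex set $X$ and nonnegative rational edge weights $u$. For $A\subseteq X$, let $\nu(A):=|A|/|X|$, and let $u(\partial A)$ be the total weight of the edges with exactly one end in $A$.

The following theorem is the only external hardness result on which our NP-hardness proofs depend. It is the constant-factor hardness of uniform sparsest cut (OpenAI 2026), with the additional property that the cut in the yes-case is balanced. This version is due to Bonnet (2026), whom we cite through Jansen and Ohnesorge (2027, Appendix A). We need only a weak form, in which the balance may depend on the gap.

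**Theorem 2** (OpenAI 2026; Bonnet 2026) *For every $h>1$ there is a constant $\beta\in(0,1/2]$ such that it is NP-hard to distinguish the following cases.*

- *Yes: some set $A$ with $\beta\le\nu(A)\le1/2$ satisfies $u(\partial A)\le\nu(A)(1-\nu(A))$.*
- *No: every set $A$ satisfies $u(\partial A)\ge h\,\nu(A)(1-\nu(A))$.*

A standard Cartesian product argument turns this cut into a partition with almost equal classes.

**Lemma 3** *Let $J$ and $\eta$ be as above. For every rational constant $K>1$, it is NP-hard to distinguish the following cases, even if no edge weight exceeds $K$.*

- *Yes: there is a partition $X_1,\dots,X_J$ of $X$ with $\nu(X_j)\le1/J+\eta$ for all $j$, such that the edges between different classes have total weight at most 1.*
- *No: every set $B$ with $\eta\le\nu(B)\le1-\eta$ satisfies $u(\partial B)\ge K$.*

*Proof* Put $\kappa:=\lceil\ln(1/\eta)\rceil$ and $h:=2K(\kappa+1)/\eta$. Take a graph from Theorem 2 with vertex set $Y$ and weights $u^0$. Let $g:=\lceil\kappa/\beta\rceil$ and $X:=Y^g$. Join two tuples if they differ in exactly one coordinate and their entries there form an edge $e$. Give the new edge the weight $u^0_e/((\kappa+1)|Y|^{g-1})$. As $g$ is constant, the construction takes polynomial time.

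In the yes-case, let $A\subseteq Y$ be the given set, $a:=\nu(A)$, and $g':=\lceil\kappa/a\rceil\le g$. Divide $X$ into cells according to which of the first $g'$ coordinates lie in $A$. Since $a\le1/2$, each cell contains at most a fraction $(1-a)^{g'}\le e^{-\kappa}\le\eta$ of $X$. The edges between different cells have total weight

$$\frac{g'u^0(\partial A)}{\kappa+1}\le\frac{g'a}{\kappa+1}\le1.$$

Assigning the cells one by one to a currently smallest class gives the required partition.

In the no-case, let $B\subseteq X$. Fix all coordinates except the $c$-th uniformly at random, and let $B_c\subseteq Y$ be the set of entries that complete them to a tuple in $B$. The Efron–Stein inequality (Efron and Stein 1981) bounds the variance of a function of independent variables by the sum of its expected variances in the single coordinates. For the indicator function of $B$, it reads

$$\nu(B)(1-\nu(B))\le\sum_{c=1}^g\mathbb E\bigl[\nu(B_c)(1-\nu(B_c))\bigr].$$

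Consequently,

$$u(\partial B)=\frac1{\kappa+1}\sum_{c=1}^g\mathbb E\bigl[u^0(\partial B_c)\bigr]\ge\frac h{\kappa+1}\,\nu(B)(1-\nu(B)).$$

For $\eta\le\nu(B)\le1-\eta$, this is at least $h\eta/(2\kappa+2)=K$. Finally, lowering all weights above $K$ to $K$ preserves both cases. □

### 5.2 Staged systems

It is convenient to describe projects in the following form. A *staged system* has variables $x_i\in\{0,\dots,w\}$, where $w\ge1$. Each variable has a stage $s(i)\in\{1,\dots,\bar s\}$ and a demand vector in $\mathbb Q^m_{\ge0}$. Each constraint has the form

$$x_{i'}\ge x_i-\sigma\qquad\text{with }s(i)<s(i')\text{ and }\sigma\in\{0,1\}.$$

For each stage, a set of *charged* values is specified. The load of a solution is the sum of the demand vectors of all variables whose value is charged in their stage.

**Lemma 4** *A staged system can be converted, in time polynomial in its size, $\bar s$, and $w$, into an instance of the RCPSP/π with unit durations and one common period set. The loads of the time-feasible schedules are exactly the loads of the solutions.*

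*Proof* Put $\bar d:=\bar s(w+1)$. Represent variable $i$ by a unit activity with start time $(s(i)-1)(w+1)+x_i$. All further activities have unit duration and no demand.

Place a separate chain of $(s(i)-1)(w+1)$ activities before $i$, and one of $(\bar s-s(i))(w+1)$ activities after $i$. These chains can be scheduled exactly if $0\le x_i\le w$. For a constraint $x_{i'}\ge x_i-\sigma$, connect $i$ to $i'$ through a separate chain of $(s(i')-s(i))(w+1)-1-\sigma$ activities, where an empty chain is a direct arc. This chain can be scheduled exactly if the constraint holds.

Activity $i$ occupies period $(s(i)-1)(w+1)+x_i+1$, and this period determines both the stage and the value. Let the common period set consist of the periods that correspond to charged values. Take a common denominator $M$ of the demand vectors, multiply them by $M$, and set all capacities to $M$. □

### 5.3 Reduction

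We now translate a graph from Lemma 3 into a staged system. Put

$$w:=2J-2,\qquad\gamma:=\frac{\varepsilon}{8J^2},\qquad K:=\frac{2Q}\gamma,\qquad D:=2|X|.$$

The *label* of a value $x\in\{0,\dots,w\}$ is $\lceil x/2\rceil+1\in\{1,\dots,J\}$.

For each round $t=0,\dots,(J-1)D$, there is one stage with a variable $x^t_v$ for every vertex $v\in X$. Round $t_j:=(j-1)D$ is the $j$-th *test round*. In this round, each variable has demand $\hat q^j/|X|$, and exactly the values with label $j$ are charged. The variables of all other rounds have no demand.

Between rounds $t$ and $t+1$, we insert $w+1$ further stages. For each of the two orientations $(v,v')$ of each edge, they contain *connectors* $y_0,\dots,y_w$, one per stage and in this order. Each connector has demand $(\gamma u_{vv'}/D)\mathbf 1$, and exactly its odd values are charged. The constraints are $x^{t+1}_v\ge x^t_v$ for all $v$ and $t$, together with

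$$y_0\ge x^t_v,\qquad y_{c+1}\ge y_c-1\quad(0\le c<w),\qquad x^{t+1}_{v'}\ge y_w\tag{3}$$

for each sequence of connectors. Thus a high label spreads to the neighbors in the next round, unless a connector is paid for.

**Theorem 3** *For every averaging family and every $\zeta>0$, it is NP-hard to distinguish feasible instances of the RCPSP/π from instances that are blocked by the family. This holds even with unit durations, one common period set, and $r^d_{ik}\le\zeta R_k$ for all $i$ and $k$.*

*Proof* Apply Lemma 4 to the system above. The instance has polynomial size. Every component of a demand vector is at most $Q/|X|$. Graphs of constant size can be decided directly, so we may assume $Q/|X|\le\zeta$.

*Yes-case.* For $v\in X_j$, put $x_v:=2j-2$ and $x^t_v:=x_v$ in all rounds. For an orientation $(v,v')$, put $y_c:=\max\{x_v-c,\,x_{v'}\}$. This satisfies (3), because $x_v-w\le0$. By (2), the test rounds contribute

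$$\sum_j\nu(X_j)\hat q^j\le(1-\varepsilon/2)\mathbf 1.$$

If $v$ and $v'$ are in the same class, their connectors have even values. The remaining edges have total weight at most 1, and each of them has $2(w+1)(J-1)D\le4J^2D$ connectors. These contribute at most $4J^2\gamma\mathbf 1=(\varepsilon/2)\mathbf 1$. Hence the instance is feasible.

*No-case.* Consider any solution. If its load is at least $Q\mathbf 1$, it is at least $q^1$. Assume therefore that its load is not at least $Q\mathbf 1$. For $j=0,\dots,J$, let

$$A^t_j:=\{v\in X\mid x^t_v\ge2j-1\}$$

be the set of vertices whose label in round $t$ exceeds $j$. These sets are nondecreasing in $t$, with $A^t_0=X$ and $A^t_J=\emptyset$. We claim that, for $1\le j<J$,

$$\nu\bigl(A_j^{t_j}\bigr)\ge\eta\quad\Longrightarrow\quad\nu\bigl(A_j^{t_{j+1}}\bigr)>1-\eta.\tag{4}$$

If (4) fails, then $\eta\le\nu(A^t_j)\le1-\eta$ for all $t$ from $t_j$ to $t_{j+1}$. The set $A^t_j$ grows in at most $|X|=D/2$ of these $D$ steps. Consider a step with $A^{t+1}_j=A^t_j$ and an edge from $v\in A^t_j$ to $v'\notin A^t_j$. By (3), its connectors satisfy $y_0\ge2j-1$ and $y_w\le2j-2$, and they descend by at most one at a time. One of them therefore has the charged value $2j-1$. As $u(\partial A^t_j)\ge K$, each such step contributes at least $(\gamma K/D)\mathbf 1$. The total load is at least $(\gamma K/2)\mathbf 1=Q\mathbf 1$, contrary to our assumption. This proves (4).

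Now let $j\ge1$ be the least index with $\nu(A^{t_j}_j)<\eta$. It exists because $A^{t_J}_J=\emptyset$. We have $\nu(A^{t_j}_{j-1})>1-\eta$, trivially for $j=1$ and by (4) otherwise. Hence more than $(1-2\eta)|X|$ vertices have label exactly $j$ in the $j$-th test round. This round alone contributes at least $(1-2\eta)\hat q^j=q^j$. □

*Proof of Theorem 1(b)* Take an averaging family outside $G$ from Lemma 2. Suppose that a polynomial-time algorithm attains $G$. Run it, within its time bound, on an instance from Theorem 3. Accept if some returned time-feasible schedule satisfies $L(S)\not\ge q^j$ for all $j$. On a feasible instance, the schedule with load in $G$ passes this test, since $G$ is downward closed. On a blocked instance, no schedule passes. Hence $\mathrm P=\mathrm{NP}$. □

It should be noted that allowing a longer project does not help. Let $d_0$ be the horizon of the instance above. Add parallel unit activities that succeed all other real activities and have total relative demand $Q\mathbf 1$. Extend the horizon to any constant multiple of $d_0+1$, and add all periods after $d_0+1$ to the period set. A yes-instance has a feasible schedule of duration $d_0+1$. A no-instance remains blocked, because completing an original activity after time $d_0$ causes a load of at least $Q\mathbf 1$.

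## 6 Lower bound for enumeration schemes

For methods based on the partition of start time domains, the same boundary can be established without Theorem 2 and without any complexity assumption.

Following Watermeyer and Zimmermann (2022), a *start time restriction* $W=(W_i)_{i\in V}$ defines the region $\mathcal S_T(W):=\{S\in\mathcal S_T\mid S_i\in W_i\text{ for all }i\in V\}$. We call $W$ *refuted* if no convex combination of loads of schedules in $\mathcal S_T(W)$ is at most $\mathbf 1$. This includes empty regions, regions in which the minimum consumption of some resource exceeds its capacity, and regions excluded by a Lagrangian relaxation of the resource constraints.

Consider a method that stops only after it has found a schedule with load in $G$ or has covered $\mathcal S_T$ by refuted regions. The next theorem bounds its effort, whatever its branching and traversal rules are.

**Theorem 4** *Let $G$ be a guarantee that is not Lagrangian. There are infinitely many instances of the RCPSP/π, with unit durations, one common period set, and a constant horizon, that have the following properties. No time-feasible schedule has its load in $G$, and every family of refuted restrictions whose regions cover $\mathcal S_T$ has $2^{\Omega(n)}$ members.*

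*Proof* Take an averaging family outside $G$. There are regular graphs of constant degree with arbitrarily large vertex number $N$ in which any two vertex sets of size at least $\eta N$ are joined by an edge. By the expander mixing lemma, it suffices that all nontrivial eigenvalues are smaller in absolute value than $\eta$ times the degree (see Hoory et al. 2006).

Form a staged system with $w:=J-1$ and $J$ stages. Stage $j$ has a variable $x^j_v$ with demand $\hat q^j/N$ for each vertex $v$, and its only charged value is $j-1$. For adjacent $v$ and $v'$ and for $j<J$, impose $x^{j+1}_{v'}\ge x^j_v$. Apply Lemma 4.

*The instance is blocked.* Given a solution, let $j$ be the least stage in which fewer than $\eta N$ variables have value at least $j$. Stage $J$ has this property. If $j>1$, at least $\eta N$ variables of stage $j-1$ have value at least $j-1$. By expansion, fewer than $\eta N$ variables of stage $j$ have value below $j-1$. For $j=1$, there are none. So more than $(1-2\eta)N$ variables of stage $j$ are charged, and the load is at least $q^j$. In particular, it is not in $G$.

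*Structure of the schedules.* The instance has $n=\Theta(N)$ real activities. Let $\preceq$ be their precedence order. Each is comparable with at most $c$ activities, itself included, where $c$ is a constant. Let $ES_i$ denote the earliest start times. By the construction in Lemma 4, every arc $(i,i')$ between real activities satisfies $ES_{i'}=ES_i+1$, and every real activity has total float $w$. Hence each order-preserving map $x$ from the real activities to $\{0,\dots,w\}$ defines a time-feasible schedule $S(x)$ by $S_i=ES_i+x_i$ and $S_{n+1}=\bar d$.

*A refuted region restricts many activities.* Let $W$ be refuted, and suppose that $S(x)\in\mathcal S_T(W)$ for some $x$. Let $F$ be the set of real activities $i$ for which $W_i$ misses one of $ES_i,\dots,ES_i+w$. Define

$$x^-_i:=\max\{x_f\mid f\in F,\ f\preceq i\},\qquad x^+_i:=\min\{x_f\mid f\in F,\ f\succeq i\},$$

where $\max\emptyset:=0$ and $\min\emptyset:=w$. For $a=0,\dots,w$, put

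$$x^{(a)}_i:=\min\bigl\{x^+_i,\max\{a,x^-_i\}\bigr\}.$$

This map is order-preserving and agrees with $x$ on $F$, so $S(x^{(a)})\in\mathcal S_T(W)$. It differs from the constant map $a$, whose load is $\hat q^{a+1}$, on at most $c|F|$ activities. By (2), the average load of these $J$ schedules is at most

$$\Bigl(1-\frac\varepsilon2+\frac{c|F|Q}N\Bigr)\mathbf 1.$$

Since $W$ is refuted, $|F|>\varepsilon N/(2cQ)$.

*Counting.* Choose $\xi_f\in\{0,\dots,w\}$ independently and uniformly for all real activities, and put $x_i:=\max_{f\preceq i}\xi_f$. This random map is order-preserving, and each $x_i$ takes each value with probability at least $J^{-c}$. The set $\{f\mid f\preceq i\}$ meets at most $c^2$ sets of the same form. Thus $F$ contains at least $|F|/c^2$ activities for which these sets are pairwise disjoint, and whose values are therefore independent. It follows that

$$\Pr\bigl[S(x)\in\mathcal S_T(W)\bigr]\le(1-J^{-c})^{\varepsilon N/(2c^3Q)}.$$

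The bound is trivial for a refuted region that contains no schedule $S(x)$. Since $S(x)$ is always time-feasible, a cover needs $2^{\Omega(N)}$ regions. □

Theorem 4 also covers the consistency tests used by Watermeyer and Zimmermann (2022). As long as no feasible schedule is known, they remove a start time $t$ from $W_i$ only if the restriction with $W_i$ replaced by $\{t\}$ is refuted. A search node thus accounts for at most $(n+2)(\bar d+1)+1$ refuted restrictions, and the number of nodes remains $2^{\Omega(n)}$.

## 7 Consequences

### 7.1 Capacity overruns

Theorem 1 reduces questions about attainable overruns to elementary geometry.

**Corollary 1** *Fix $m$ and assume $\mathrm P\ne\mathrm{NP}$. In polynomial time,*

*(a) the bounds $L_k(S)\le\alpha_k$ with $\alpha_k\in[1,\infty]$ are attainable exactly if $\sum_k1/\alpha_k\le1$;*

*(b) the bound $\sum_k\max\{L_k(S)-1,0\}\le\alpha$ is attainable exactly if $\alpha\ge m-1$;*

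*(c) for $1\le a\le m$ and $\alpha>0$, keeping at least $a$ loads at or below $\alpha$ is attainable exactly if $\alpha\ge m/(m-a+1)$.*

*Proof* In (a), the guarantee contains $\Delta(\lambda)$ exactly if $\lambda_k\ge1/\alpha_k$ for all $k$. In (b), every $\Delta(\lambda)$ contains a point with a component equal to $m$, and uniform weights give a total overrun of at most $m-1$. In (c), the guarantee contains $\Delta(\lambda)$ exactly if any $m-a+1$ weights sum to at least $1/\alpha$. The smallest such sum is at most $(m-a+1)/m$, with equality for uniform weights. □

Thus the best common overrun factor is $m$. If one specified resource must keep its capacity, no constant factor can be guaranteed for any other specified resource.

### 7.2 Resource leveling

Suppose now that the capacities are dropped and $f(r^c_1(S),\dots,r^c_m(S))$ is to be minimized over $\mathcal S_T$. Let $f:\mathbb R^m_{\ge0}\to\mathbb R_{\ge0}$ be fixed, continuous, nondecreasing, homogeneous of degree one, and positive outside the origin. Assume that its values at integer points can be compared in polynomial time. Let $\rho(f)$ be the least number $\rho$ with

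$$\min_jf(y^j)\le\rho\,f\Bigl(\sum_j\mu_jy^j\Bigr)\tag{5}$$

for all finite convex combinations of nonnegative vectors. It is finite, since $f$ lies between two positive multiples of the $\ell_1$-norm.

**Theorem 5** *For such a function $f$, every approximation ratio above $\rho(f)$ can be achieved in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no ratio below $\rho(f)$ can.*

*Proof* Fix a rational $\delta>0$. Solve $\mathrm{LP}(\bar d)$ for all capacity vectors whose $k$-th entry is zero or a power of $1+\delta$ between $1$ and $(1+\delta)\sum_ir^d_{ik}p_i$. There are polynomially many such vectors. One of them lies between the consumption vector of an optimal schedule and $1+\delta$ times this vector. By Lemma 1 and (5), one of the resulting schedules $S^\theta$ is within a factor $(1+\delta)\rho(f)$ of the optimum.

Conversely, let $1\le\alpha<\rho(f)$. By continuity, there are positive rational vectors $y^1,\dots,y^J$ with mean $\bar y$ and a rational $\delta>0$ such that $\min_jf(y^j)>\alpha f(b)$, where $b:=(1+\delta)\bar y$. The vectors given by $q^j_k:=y^j_k/b_k$ form an averaging family. Take the instances of Theorem 3, and rescale each resource so that the capacity vector is $Mb$ for an integer $M$. The optimum is at most $Mf(b)$ for feasible instances and exceeds $\alpha Mf(b)$ for blocked ones. □

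Unless $\mathrm P=\mathrm{NP}$, an approximation scheme therefore exists exactly if $f$ is quasiconcave, which is the case $\rho(f)=1$. For the $\ell_p$-norm, the threshold is $m^{1-1/p}$. Here the upper bound follows from $\|y\|_p\le\|y\|_1\le m^{1-1/p}\|y\|_p$, and the unit vectors attain it.

### 7.3 Cuts with several cost functions

Consider a graph with terminals $s$ and $t$, $m$ nonnegative rational edge cost functions, and $m$ positive budgets. The load of an $s$-$t$ cut is the vector of its costs divided by the budgets. An algorithm attains $G$ if, whenever some cut meets all budgets, it returns a list of cuts that contains one with load in $G$.

**Theorem 6** *Fix $m\ge2$ and assume $\mathrm P\ne\mathrm{NP}$. For $s$-$t$ cuts in undirected graphs, a guarantee is attainable in polynomial time exactly if it is Lagrangian. Moreover, neither the min-max nor the min-max regret $s$-$t$ cut problem with $m$ scenarios has a polynomial-time approximation with a constant ratio below $m$.*

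*Proof* For the positive part, use linear programming to find vertex values $z_v\in[0,1]$ with $z_s=1$ and $z_t=0$ that meet all budgets when edge $vv'$ is counted with weight $|z_v-z_{v'}|$. For uniform $\theta\in(0,1]$, the cut $\{v\mid z_v\ge\theta\}$ has expected load at most $\mathbf 1$. Return all these cuts.

For the negative part, take an averaging family, put $\gamma:=\varepsilon/(2J)$, and take a graph from Lemma 3 with $K:=Q/\gamma$. Make $J-1$ copies of it, in which edge $e$ costs $\gamma u_e\mathbf 1$. For each $v\in X$, add the path $s,v^1,\dots,v^{J-1},t$ through the copies of $v$. Its $j$-th edge costs $\hat q^j/|X|$. All budgets are 1.

In the yes-case, for $v\in X_j$, place $v^a$ on the side of $s$ exactly if $a<j$. By (2), the path edges contribute at most $(1-\varepsilon/2)\mathbf 1$. The copies contribute at most $(J-1)\gamma\mathbf 1\le(\varepsilon/2)\mathbf 1$. So the cut meets all budgets.

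In the no-case, consider any cut. Let $\nu_a$ be the fraction of copy $a$ on the side of $s$, with $\nu_0:=1$ and $\nu_J:=0$. If some $\nu_a$ lies in $[\eta,1-\eta]$, the load is at least $\gamma K\mathbf 1\ge q^1$. Otherwise, $\nu_{j-1}>1-\eta$ and $\nu_j<\eta$ for some $j$. Then more than $(1-2\eta)|X|$ paths have their $j$-th edge cut, and the load is at least $q^j$. The classification now follows as in the proof of Theorem 1(b).

For the last statement, let $J:=m$ and let $q^j$ be $\alpha$ times the $j$-th unit vector, for any rational $\alpha\in(1,m)$. The min-max value is at most 1 in the yes-case and at least $\alpha$ in the no-case. For $j\ne k$, the cut consisting of all $j$-th path edges costs zero in scenario $k$. Regrets therefore equal costs, and the same gap applies. □

## 8 Conclusions

For a fixed number of partially renewable resources, we have characterized the instance-independent guarantees that can be attained in polynomial time. Unless $\mathrm P=\mathrm{NP}$, they are exactly those implied by one weighted average of the resource constraints, and Algorithm 1 attains all of them. The boundary is the same for precedence constraints with unit durations and small demands as for general temporal constraints. The NP-hardness statements depend on the sparsest cut result in Theorem 2, whereas the algorithm and the exponential lower bound for enumeration schemes do not.

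The classification does not cover guarantees that deteriorate with the number of activities, which matter when $m$ is large. The hard instances also rely on highly connected networks. Determining the network classes that admit stronger guarantees would show where approximation methods for the RCPSP/max-π can improve on Algorithm 1.
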